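# Online Demand Response with Inelastic Demands on Radial Networks: A Tight Log-Squared Bound under Advance Booking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a single apparent power limit, indivisible demands can be admitted online at a logarithmic loss against the offline optimum. This paper determines the loss on a radial network. We assume time-invariant line ratings, phase angles within an acute sector, and intervals that may be booked in advance. Let $\Lambda$ be the product of the number of buses, the longest duration, and the spreads of the network limits and of the utility per unit of power. We prove that the best competitive ratio of a randomized algorithm is $\Theta(1/\log^2\Lambda)$, for demands of any size. With voltage limits, in the lossless or the exact AC model, the same holds up to a factor $\log\log\Lambda$, provided each demand alone leaves a fixed margin. The negative results rest on a theorem of independent interest: for fixed $d$, selecting disjoint boxes of maximum volume online in $[N]^d$ has optimal ratio $\Theta(1/\log^dN)$.

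**Keywords:** Demand response, inelastic demands, radial networks, apparent power and voltage constraints, competitive analysis.

## I. Introduction

In a demand response (DR) program, a load-serving entity (LSE) answers each request before it sees the next. Many requests are inelastic: the appliance is supplied for its whole interval or not at all. Karapetyan, Khonji, Chau and Elbassioni [1] studied this problem for complex-valued demands. For one apparent power constraint, under the no-bottleneck assumption, they obtained a logarithmic guarantee by rounding an online fractional solution. They adapted the method to a voltage limit on a path, where again only one constraint per time slot matters. They left radial networks open, and noted that no bound against all online algorithms was known for their problem.

For elastic demands, the size of the network enters only inside the logarithm. This paper shows that for inelastic demands *the logarithm of the network and the logarithm of the duration multiply*. Let $\kappa$ be the spread of the network limits, $T_{\max}$ the longest duration, and $\Lambda$ the combined parameter defined in Section III. For time-invariant limits and phase angles in an acute sector, we prove the following.

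1. With line ratings and advance booking, the best competitive ratio is $\Theta(1/\log^2\Lambda)$. If utility equals apparent energy, it is $\Theta(1/(\log\kappa\,\log T_{\max}))$. No assumption on demand sizes is needed.
2. With voltage limits and advance booking, the bound $O(1/\log^2\Lambda)$ persists even if each demand uses an arbitrarily small fixed fraction of the permitted drop. When each demand alone leaves a fixed margin, our algorithm matches it up to a factor $\log\log\Lambda$. Both statements extend to the exact AC equations.
3. If demands may come arbitrarily close to the lossless voltage limit, a logarithmic guarantee is impossible even with one time slot.

Hence no online rounding procedure with constant loss can carry the approach of [1] over to general radial networks.

## II. Related Work

### A. Online Algorithms

Exponential prices give logarithmic guarantees for packing small or divisible requests [2], [3]. Logarithmic lower bounds for intervals, and the method of serving one random class of requests, go back to [4], [5]. Filtering requests deterministically and then selecting among them at random appears in [6]. Our algorithm uses these ideas, the interval coloring of Kierstead and Trotter [7], and the alteration argument of [8]. Its new component is a random reduction of the network to unit-capacity channels.

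Sparse random families of nested intervals were used as hard instances by Göbel et al. [9]. For boxes with sides in $[1,N]$ and the cardinality objective, De and Singh [10] obtain a loss of $O(\log^dN)$, and Advani and Asudeh [11] show that the optimal loss for cubes is $\Theta(\log N)$. We know of no earlier lower bound on the loss for boxes that grows faster than $\log N$.

### B. Alternating Current Electric Power Allocation

The offline single-link problem is the complex-demand knapsack problem [12]. Offline approximation algorithms for radial networks appear in [13], and an approximation scheme for networks of constant size in [14]. Online scheduling in islanded microgrids is studied further in [15]. We know of no earlier superlogarithmic lower bound on the loss for online DR in this model.

## III. Model and Problem Formulation

### A. Network, Customer and Load Model

The network is a tree with root $0$ and $n$ other buses. The line entering bus $v$ has rating $C_v>0$. Let $P_v$ be the set of non-root buses on the path from $0$ to $v$, including $v$. Put $\bar C_v=\min_{w\in P_v}C_w$, and let $v\wedge w$ be the lowest common ancestor of $v$ and $w$.

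Customer $k$ has a bus $\ell(k)\ne0$, a nonzero demand $S_k\in\mathbb C$, an interval $T_k$ of time slots and a utility $u_k$. We say that $k$ is *below* $v$ if $v\in P_{\ell(k)}$, and *active* at $t$ if $t\in T_k$. The total utility of a set $O$ is $u(O)$.

### B. Real-time Demand Response Management

The LSE knows the network. Customers arrive one by one, and each is accepted or refused irrevocably. An interval may be booked in advance, so starting slots need not appear in increasing order. The formulation in [1] does not exclude this, although its rounding analysis treats requests as starting on arrival. Our algorithms work for every order.

### C. Optimization under Line Capacity Constraints

The radial complex-demand scheduling problem is

$$
(\mathrm{RCSP_C})\qquad \max_{x_k\in\{0,1\}}\sum_k u_kx_k\quad\text{subject to}\quad
\Big|\sum_{k\text{ below }v,\ t\in T_k}S_kx_k\Big|\le C_v\quad\forall v,t .
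$$

### D. Competitive Ratio

As in [1], $\mathtt{CR}(\mathrm{Alg})=\inf_\sigma \mathbb E[\mathrm{Alg}(\sigma)]/\mathrm{Opt}(\sigma)\le1$, where the input $\sigma$ is fixed in advance. Two assumptions are made throughout.

**Assumption 1.** All demands lie in a sector of $\mathbb C$ of fixed angle $\theta<\pi/2$.

**Assumption 2.** Bounds $0<a^{\min}\le |S_k|/u_k\le a^{\max}$ and $|T_k|\le T_{\max}$ are known.

By Assumption 1, a demand with $|S_k|>\bar C_{\ell(k)}$ belongs to no feasible solution, and we discard it. Let $\kappa\ge2$ bound the ratio of the largest rating to the smallest, and put

$$
\Lambda=\max\{16,\ n\,\kappa\,T_{\max}\,a^{\max}/a^{\min}\}.
$$

Logarithms are to base 2. Implied constants depend only on quantities declared fixed.

## IV. Competitive Online Algorithm

Independent rounding is unsuitable here, because a long request can be blocked by any one of many short requests accepted earlier. Interval coloring avoids this on a single resource. The algorithm therefore reduces the network, at random, to unit-capacity channels and to constraints in which every demand is small.

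Put $M=\lceil4\log\Lambda\rceil$, $m=1+\lceil\log M\rceil$ and $\omega=1+\lceil\log(1+3\Lambda)\rceil$. Give each bus the budget

$$
\rho_v=\bar C_v/(4m). \tag{1}
$$

The *class* of demand $k$ is the power of two $\delta$ with $\delta/2<|S_k|\le\delta$. Bus $v$ is *wide* for this class if $\rho_v\ge M\delta$, and *narrow* otherwise. The root counts as wide. A class is *tiny* if every bus is wide for it. The other possible classes lie in a known list of $H=O(\log\kappa+m)$ values.

*Channels.* For each class $\delta$, the narrow buses form disjoint subtrees. A narrow bus $v$ receives $b_v=\max\{1,\lfloor\rho_v/\delta\rfloor\}$ channels. The top bus of each subtree receives new channels, and each other bus independently receives a uniformly random subset of its parent's channels. A demand at a narrow bus draws one of that bus's channels uniformly. A demand at a wide bus has a private channel.

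*Eligibility.* With probability $1/2$, exactly the demands of tiny classes are eligible. Otherwise, choose a random residue modulo 4 and retain only the non-tiny classes for which $\log\delta$ has that residue. Then proceed as follows, with $q=1/(2H+m^2)$.

- A *pocket* of a retained class $\delta$ is a maximal subtree whose buses satisfy $\bar C_v<8\delta$. Each pocket tosses an independent coin and is *open* with probability $q$.
- A demand in a pocket of its own class uses that pocket's coin. Any other demand tosses its own coin, with success probability $q$.
- A demand of a retained class is eligible if its coin succeeds and it lies in no open pocket of a larger class.

*Shared constraints.* For every $v$ and $t$, require

$$
\sum_{k\text{ below }v,\ t\in T_k,\ v\text{ wide for }k}|S_k|x_k\le \bar C_v/2. \tag{2}
$$

A *resource* $r$ is a channel or a shared constraint, written as $\sum_{k:t\in T_k}c_{kr}x_k\le1$ for all $t$. In a channel, $c_{kr}=1$ for its own demands and $0$ otherwise. In a shared constraint, $c_{kr}\le1/M$. Each demand uses at most $3n$ resources. By Assumption 2, each resource has a known number $g_r>0$ such that

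$$
g_r\le u_k/c_{kr}\le g_r\,\kappa\, a^{\max}/a^{\min}\quad\text{whenever }c_{kr}>0. \tag{3}
$$

> **Algorithm 1** $\mathtt{Radial}$
>
> *Initialization.* Set all loads $L_{rt}$ to $0$. The price of $(r,t)$ is always $y_{rt}=g_r(2^{L_{rt}}-1)/(3nT_{\max})$. Each channel independently draws a uniform color from $\{1,\dots,12\omega\}$.
>
> *On the arrival of customer $k$:*
> 1. Refuse $k$ if it is ineligible or if $\sum_r\sum_{t\in T_k}c_{kr}y_{rt}>u_k$.
> 2. Otherwise $k$ is a *candidate*. Add $c_{kr}$ to $L_{rt}$ for all $r$ and all $t\in T_k$.
> 3. Color $T_k$ by the Kierstead–Trotter algorithm, run on the candidates of $k$'s channel.
> 4. Accept $k$ if it receives the color drawn by its channel and adding it to the accepted demands violates no shared constraint. Otherwise refuse it.

**Theorem 1.** *Under Assumptions 1 and 2:*

*(a) $\mathtt{Radial}$ always produces a feasible solution of $\mathrm{RCSP_C}$, and*

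$$
\mathtt{CR}(\mathtt{Radial})=\Omega\left(\frac1{\big(\log\kappa+(\log\log\Lambda)^2\big)\log\Lambda}\right).
$$

*(b) If $u_k=|S_k||T_k|$ for all $k$ and $T_{\max}\ge2$, some online algorithm for $\mathrm{RCSP_C}$ has ratio $\Omega(1/(\log\kappa\,\log T_{\max}))$.*

All proofs are in the appendix.

## V. Optimization under Voltage Constraints

Let the line entering $v$ have impedance $z_v\neq0$. Put $Z_v=\sum_{w\in P_v}z_w$ and $R_v=\sum_{w\in P_v}|z_w|$. The root voltage is $V_0$ and the lowest permitted magnitude is $V_{\min}\in(0,V_0)$. Write $\hat v=(V_0^2-V_{\min}^2)/2$ and $\lambda=V_{\min}/V_0$.

Problem $\mathrm{RCSP_V}$ adds to $\mathrm{RCSP_C}$ the lossless voltage constraints of [1], [16]:

$$
\sum_{k:\,t\in T_k}\mathrm{Re}\big(Z^*_{v\wedge\ell(k)}S_k\big)x_k\le\hat v\quad\forall v,t.
$$

Problem $\mathrm{RCSP_{AC}}$ uses the exact equations instead. Write $v^-$ for the parent of $v$. In every slot $t$ there must be phasors satisfying

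$$
I_v=\sum_{k\text{ below }v,\ t\in T_k}\Big(\frac{S_kx_k}{V_{\ell(k)}}\Big)^{*},\qquad V_v=V_{v^-}-z_vI_v,\qquad |V_v|\ge V_{\min},\qquad |V_{v^-}I_v^*|\le C_v .
$$

In both problems ratings may be infinite. The parameter $\kappa$ now bounds the spread of the finite ratings together with the numbers $\hat v/R_v$.

**Assumption 3.** The impedances lie in the sector of Assumption 1, and $|S_k|R_{\ell(k)}\le\beta\hat v$ for all $k$, where $\beta<1$ is fixed.

With $\eta=(1-\beta)/2$, we make three changes to $\mathtt{Radial}$.

- Replace (1) by $\rho_v=\min\{\bar C_v/2,\ \eta\hat v/(mR_v)\}$.
- With probability $1/2$ the tiny classes are eligible. Otherwise a single class, uniform among the $H$ others, is eligible.
- Add, for every $v$ and $t$, the shared constraint

$$
\sum_{k:\,t\in T_k}|S_k|x_k\sum_{w\in P_v\cap P_{\ell(k)},\ w\text{ wide for }k}|z_w|\le\eta\hat v. \tag{4}
$$

The inner sum in (4) is either $0$ or $R_w$ for some bus $w$ that is wide for $k$. Hence (3) and the bound $c_{kr}\le1/M$ remain valid.

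**Theorem 2.** *Under Assumptions 1–3, the modified algorithm always produces a feasible solution of $\mathrm{RCSP_V}$ and has ratio*

$$
\Omega\left(\frac1{(\log\kappa+\log\log\Lambda)\,\log\Lambda\,\log\log\Lambda}\right).
$$

*For fixed $\lambda$, the same ratio is achievable for $\mathrm{RCSP_{AC}}$ if every demand also satisfies $|S_k|\le\lambda\bar C_{\ell(k)}$ and $|S_k|R_{\ell(k)}\le\beta\lambda\hat v$.*

## VI. Limits of Online Algorithms

We begin with a geometric problem. Boxes, that is, products of integer intervals in $[N_1]\times\dots\times[N_d]$, arrive in arbitrary order. The algorithm irrevocably accepts pairwise disjoint boxes and earns their volume.

**Theorem 3.** *Fix $d,B\ge1$ and let all $N_r\ge2$. The best randomized competitive ratio for selecting boxes is $\Theta(1/\prod_r\log N_r)$. It remains of this order if the online algorithm may cover each point $B$ times while the offline solution must be disjoint.*

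A demand occupies a subtree for an interval of time, so the case $d=2$ applies to DR.

**Theorem 4.** *Let $K,T\ge2$ and allow advance booking. In each setting below there is a network with $n,\kappa\le K$ on which every randomized online algorithm has ratio*

$$
O\big(1/(\log K\,\log T)\big),
$$

*even for positive real demands with $|T_k|\le T$ and $u_k=S_k|T_k|$:*

*(a) $\mathrm{RCSP_C}$;*

*(b) $\mathrm{RCSP_V}$ or $\mathrm{RCSP_{AC}}$, with resistive lines and infinite ratings, under the hypotheses of Theorem 2 for any fixed $\beta,\lambda\in(0,1)$. Here the online algorithm may even use an allowance $\hat v$ enlarged by a fixed factor.*

Taking $K=T=\Lambda^{1/4}$ and comparing with Theorems 1 and 2 gives the main conclusion.

**Corollary 1.** *With advance booking and under Assumptions 1 and 2, the best ratio for $\mathrm{RCSP_C}$ over instances with parameter at most $\Lambda$ is $\Theta(1/\log^2\Lambda)$. Under the hypotheses of Theorem 2, the same holds for $\mathrm{RCSP_V}$ and $\mathrm{RCSP_{AC}}$ up to a factor $O(\log\log\Lambda)$.*

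Without the margin in Assumption 3, a superlogarithmic loss occurs even in the absence of advance booking.

**Theorem 5.** *Consider $\mathrm{RCSP_V}$ with one time slot, resistive lines, and positive real demands that are each feasible alone. Over instances with parameter at most $\Lambda$, every randomized online algorithm has ratio $O(1/\log^{3/2}\Lambda)$.*

## VII. Conclusion

With advance booking, inelastic demands on a radial network cost a second logarithmic factor. The bound is tight for line ratings, and tight up to $\log\log\Lambda$ for voltage limits with a margin. We have not closed that last gap, nor determined the optimal ratio when every request starts on arrival. Our algorithms assume time-invariant limits, whereas [1] lets its single capacity vary.

## Appendix

### A. Linear Relaxation

For a set of demands, let $F_v(t)$ be the sum of $|S_k|$ over its members that are below $v$ and active at $t$. Call the set *$\gamma$-admissible* if, for all $v$ and $t$,

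$$
F_v(t)\le\gamma \bar C_v,\qquad \sum_{w\in P_v}|z_w|F_w(t)=\sum_{k\text{ active at }t}|S_k|R_{v\wedge\ell(k)}\le\gamma\hat v .
$$

The second condition is omitted for $\mathrm{RCSP_C}$. Since $F_v$ does not increase away from the root, the first is equivalent to $F_v(t)\le\gamma C_v$ for all $v$.

**Lemma 1.** *In all three problems, feasible sets are $\sec\theta$-admissible. Every $1$-admissible set is feasible for $\mathrm{RCSP_C}$ or $\mathrm{RCSP_V}$, respectively. Every $\lambda$-admissible set is feasible for $\mathrm{RCSP_{AC}}$.*

*Proof.* For numbers in the sector, $|\sum S_k|\ge\cos\theta\sum|S_k|$ and $\mathrm{Re}(z^*S)\ge\cos\theta\,|z||S|$. With the triangle inequality, this settles the first two problems.

In an AC solution, $V_vI_v^*$ and $V_{v^-}I_v^*$ each equal the sum of the demands below $v$ plus losses of the form $z_w|I_w|^2$. All these terms lie in the sector. Thus $|V_{v^-}I_v^*|\ge F_v\cos\theta$, and

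$$
|V_{v^-}|^2=|V_v+z_vI_v|^2\ge|V_v|^2+2|z_v|F_v\cos\theta .
$$

Summing along $P_v$ proves $\sec\theta$-admissibility. It also shows $|V_v|\le V_0$.

For the converse we use a fixed-point argument, as in [17]. Consider the map

$$
V\mapsto\Big(V_0-\sum_{k\text{ active}}Z_{v\wedge\ell(k)}\big(S_k/V_{\ell(k)}\big)^*\Big)_v
$$

on the product of the discs $|V_v-V_0|\le V_0-V_{\min}$. For a $\lambda$-admissible set, the sum has modulus at most $\lambda\hat v/V_{\min}\le V_0-V_{\min}$. Brouwer's theorem gives a solution with $|V_v|\ge V_{\min}$. Its line flows are at most $V_0F_v/V_{\min}\le C_v$. ∎

### B. Pricing and Coloring

Fix the channel assignment and the eligible demands. Call a set of eligible demands *$\gamma$-regular* if no two members overlap in time on the same channel, and it satisfies the shared constraints with right-hand sides multiplied by $\gamma\ge1$.

We use the following theorem of [7]: a deterministic online algorithm colors any sequence of intervals that covers no point more than $\omega$ times with colors $1,\dots,3\omega-2$, so that overlapping intervals receive different colors.

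**Lemma 2.** *The output of Algorithm 1 is $1$-regular. Its expected utility is at least $u(O')/(24\omega(1+2\gamma))$ for every $\gamma$-regular set $O'$.*

*Proof.* Regularity follows from Steps 3 and 4. The set $A$ of candidates does not depend on the colors drawn by the channels.

Since $2^c-1\le c$ on $[0,1]$, a candidate $k$ raises the sum of all prices by at most

$$
\sum_r\sum_{t\in T_k}c_{kr}\Big(y_{rt}+\frac{g_r}{3nT_{\max}}\Big)\le2u_k,
$$

by Step 1 and (3). Each $k\in O'\setminus A$ satisfies $u_k<\sum_r\sum_{t\in T_k}c_{kr}y_{rt}$ at the final prices. Hence $u(O'\setminus A)\le\gamma\sum_{r,t} y_{rt}\le2\gamma u(A)$.

Just before a candidate $k$ raises $L_{rt}$, we have $y_{rt}\le u_k/c_{kr}$. By (3), $2^{L_{rt}}\le1+3\Lambda$ at that moment. So all loads remain at most $\omega$, and each candidate matches its channel's color with probability $1/(12\omega)$.

Condition on a match for $k$. Fix a shared constraint and a slot $t\in T_k$. The matching candidates of the other channels contribute independent amounts in $[0,1/M]$, one per channel, with total mean at most $1/12$. By the Chernoff bound, their sum reaches $1/2$ with probability at most $(e/6)^{M/2}\le\Lambda^{-2}$. There are at most $2nT_{\max}\le\Lambda$ pairs of a constraint and a slot, and $k$ itself contributes at most $1/2$ to each. So $k$ is accepted with conditional probability at least $1/2$. ∎

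The same pricing argument, applied directly to the admissibility constraints, handles elastic demands that are individually $1$-admissible. Serving a fraction $1/\omega$ of each candidate gives the familiar ratio $\Omega(1/\log\Lambda)$.

### C. Proofs of Theorems 1 and 2

*Proof of Theorems 1(a) and 2.* Feasibility follows from Lemmas 1 and 2 and Lemma 3 below. An optimal set is $\sec\theta$-admissible. Lemma 4 below and Lemma 2 then give the ratios $\Omega(1/((H+m^2)\omega))$ and $\Omega(1/(Hm\omega))$, which are the stated bounds.

For $\mathrm{RCSP_{AC}}$, run the algorithm with limits $\lambda C_v$ and $\lambda\hat v$. By Lemma 1 its output is AC-feasible, and the optimum is $(\sec\theta/\lambda)$-admissible for these limits. ∎

*Proof of Theorem 1(b).* Merge all demands with $|S_k|\le\min_vC_v/2$ into one class, and choose one of the resulting $O(\log\kappa)$ classes at random. Also choose a power of two $\tau\le T_{\max}$ and $i\in\{0,1,2,3\}$ at random. Retain the demands of the chosen class for which $\tau\le|T_k|<2\tau$ and $T_k$ contains a slot congruent to $i\tau$ modulo $4\tau$. Each demand is retained with probability $\Omega(1/(\log\kappa\log T_{\max}))$.

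Group the retained demands by that slot. Different groups do not overlap in time. In each group, accept greedily subject to $F_v\le C_v$.

If line $v$ blocks $k$, then either $|S_k|\le C_v/2$ or $v$ already carries a demand larger than $|S_k|/2$. In both cases $F_v>C_v/3$. The topmost blocking lines have disjoint subtrees, which contain all refused demands of the group. Below each such line a feasible set places at most $C_v\sec\theta\le 3F_v\sec\theta$. Durations agree within a factor 2, so greedy earns a constant fraction of the optimum in each group. ∎

**Lemma 3.** *In both versions of the algorithm, every $1$-regular set is $1$-admissible.*

*Proof.* If the tiny classes are eligible, this follows from (2) and (4). Otherwise fix $v$ and $t$. A class for which $v$ is narrow has at most $b_v$ active demands below $v$.

*Capacity version.* Suppose an active demand below $v$ has class $\delta>\bar C_v/8$. Then $v$ lies in an open pocket of that class, which excludes all smaller classes below $v$. Demands of larger retained classes exceed $8\delta>\bar C_v$, so those below $v$ were discarded. Also $v$ is narrow for $\delta$, with $b_v=1$. The demand is therefore alone, and it fits.

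Otherwise all classes present satisfy $\delta\le\bar C_v/8$, and we split them into three groups.

- Classes with $\delta>\rho_v$ have at most one demand each. Their total is at most $\bar C_v/4$, by a geometric sum.
- There are at most $m$ classes with $\rho_v/M<\delta\le\rho_v$. Each contributes at most $\rho_v$, for a total of at most $\bar C_v/4$.
- The remaining classes contribute at most $\bar C_v/2$, by (2).

*Voltage version.* Only one class $\delta$ is present. The rating holds at a wide bus by (2). At a narrow bus there is either at most one demand, or a load of at most $b_v\delta\le\rho_v$.

For the voltage condition, split $P_v$ into three consecutive parts.

- Wide buses contribute at most $\eta\hat v$, by (4).
- A bus with $\delta\le\rho_w<M\delta$ has $F_w\le\min\{M\delta,\eta\hat v/(mR_w)\}$ and $R_w\le\eta\hat v/(m\delta)$. These buses contribute at most

$$
\int_0^{\eta\hat v/(m\delta)}\min\Big\{M\delta,\frac{\eta\hat v}{mr}\Big\}\,dr=\frac{\eta\hat v}{m}(1+\ln M)\le\eta\hat v .
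$$

- At most one active demand lies below the first bus with $\rho_w<\delta$. So the last part contributes at most $\beta\hat v$.

The total is at most $(2\eta+\beta)\hat v=\hat v$. ∎

**Lemma 4.** *Fix $\gamma\ge1$, and let $O$ be a $\gamma$-admissible set of undiscarded demands. There is a random subset $O'\subseteq O$ that is $\gamma'$-regular for a constant $\gamma'$ and has $\mathbb E\,u(O')=\Omega(u(O)/\Gamma)$. Here $\Gamma=H+m^2$ in the capacity version and $\Gamma=Hm$ in the voltage version.*

*Proof.* Mark each member of $O$ independently with probability $\varepsilon$. Keep a marked eligible demand $k$ unless another marked eligible demand on its channel is active at the first slot of $T_k$. The kept set $O'$ has no channel conflicts. It exceeds (2) by a factor of at most $2\gamma$, and (4) by a factor of at most $\gamma/\eta$.

A demand of a tiny class is kept with probability $\varepsilon/2$. Fix $k\in O$ of a non-tiny class $\delta$. Let $j$ range over the other members of $O$ in this class that are active at the first slot of $T_k$ and for which $w_j=\ell(j)\wedge\ell(k)$ is narrow. Only these can displace $k$. Given the channels of $w_j$, the channels of $j$ and $k$ are independent and uniform among them. They therefore coincide with probability

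$$
1/b_{w_j}\le4|S_j|/\rho_{w_j}. \tag{5}
$$

For any $c>0$, the demands with $c\le\bar C_{w_j}<2c$ all lie below one bus with $\bar C<2c$. Hence

$$
\sum_{j:\ c\le\bar C_{w_j}<2c}|S_j|/\bar C_{w_j}\le2\gamma. \tag{6}
$$

*Capacity version.* Demand $k$ is eligible with probability at least $\frac18q(1-Hq)\ge q/16$. Condition on this. At most $16\gamma$ of the demands $j$ share its coin, and each of the others is eligible with probability at most $q$. Since $\delta/2<\bar C_{w_j}<4mM\delta$, only $O(m)$ ranges of the form (6) are needed. By (1) and (5), $\sum_j1/b_{w_j}=O(m^2)$. So $k$ is displaced with probability at most $\varepsilon(16\gamma+O(qm^2))$. This is at most $1/2$ for a small constant $\varepsilon$.

*Voltage version.* Demand $k$ is eligible with probability $1/(2H)$. The terms of (5) with $\rho_{w_j}=\bar C_{w_j}/2$ have $\delta/2<\bar C_{w_j}<2M\delta$, so by (6) they sum to $O(m)$. The other terms sum to at most

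$$
\frac{4m}{\eta\hat v}\sum_j|S_j|R_{w_j}\le\frac{4m\gamma}{\eta}.
$$

A suitable $\varepsilon=\Theta(1/m)$ makes the displacement probability at most $1/2$. ∎

### D. Proofs of Theorems 3 and 4

Fix an integer $B\ge1$ and a sequence of axes $r_1,r_2,\dots$. Put

$$
p_j=4^{-j},\qquad \pi_j=p_1\cdots p_j,\qquad W_j=\pi_j^{-4},\qquad \Delta_j=W_j^{2B+2},
$$

with $\pi_0=W_0=1$. We define a random sequence of boxes $\mathcal G_j$ on a grid $X_j$. The grid $X_0$ is one point, and $\mathcal G_0$ offers that point as a box.

Let $s$ be the side of $X_{j-1}$ along axis $r_j$. The grid $X_j$ consists of $\Delta_js$ copies of $X_{j-1}$ placed side by side along this axis. The sequence $\mathcal G_j$ has two stages.

- *Early stage.* Visit the copies in order. On each, independently with probability $p_j$, play a fresh instance of $\mathcal G_{j-1}$.
- *Late stage.* With probability $p_j$, play one fresh instance of $\mathcal G_{j-1}$, stretched by the factor $\Delta_js$ along axis $r_j$ so that its grid fills $X_j$.

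A *cell* is the image of one point under this stretching. Each cell meets $\Delta_j$ early copies, in equal parts.

The offline player can use the early stage whenever the late one is absent, and so nearly doubles its advantage at each step. An online player who uses the early stage obstructs the cells of the late one. Lemmas 5 and 6 below make this precise. Write $\langle f\rangle$ for the average of $f$ over the grid, and $\langle f\rangle_Q$ for its average over a subset $Q$.

*Proof of Theorem 3.* Take $J_r$ steps along axis $r$, cycling through the axes that still have steps left, and let $J=\sum_rJ_r$. The $i$-th step along an axis has index $j\le di$. It replaces the side $s$ by $\Delta_js^2$, where $\log\Delta_j=8(B+1)j(j+1)$. The final side $s_r$ therefore satisfies

$$
\log s_r\le\sum_{i=1}^{J_r}2^{J_r-i}\,8(B+1)\,di(di+1)=O(2^{J_r}).
$$

So we can choose $J_r\ge0$ with $s_r\le N_r$ and $2^{J_r}=\Omega(\log N_r)$.

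By Lemma 5, a disjoint solution covers an expected fraction at least $\frac232^J\pi_J$ of $X_J$. By Lemma 6 with $\phi\equiv B$, an online algorithm that covers no point more than $B$ times earns at most $2B\pi_J|X_J|$ in expectation. On some input its ratio is thus at most

$$
3B\,2^{-J}=O\Big(1\Big/\prod_r\log N_r\Big). \tag{7}
$$

For the matching algorithm, classify the boxes by rounding each side to a power of two, choose one of the $O(\prod_r\log N_r)$ classes at random, and accept greedily, as in [10]. Within a class, volumes agree up to $2^d$, and a box meets at most $4^d$ pairwise disjoint boxes. ∎

*Proof of Theorem 4.* Take $d=2$, with $s_1\le K/2$ and $s_2\le T$. Axis 2 is time, and all requests are booked before its first slot.

Let $\mathcal L_j$ be the set of possible box widths along axis 1. Then $\mathcal L_0=\{1\}$. A step along axis 2 leaves this set unchanged. A step along axis 1 gives $\mathcal L_j=\mathcal L_{j-1}\cup\Delta_js\,\mathcal L_{j-1}$, where $s=\max\mathcal L_{j-1}$.

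The buses are the dyadic subintervals $I$ of $[s_1]$ with $|I|\in\mathcal L_J$, arranged in a tree by inclusion. The whole interval is attached to the root, and $n\le2s_1$. A box $I\times I'$ becomes a demand of size $|I|$ at bus $I$, with interval $I'$ and utility $|I||I'|$.

(a) Set $C_I=|I|$. A set of demands is feasible exactly when its boxes are disjoint. Apply (7) with $B=1$.

(b) Choose resistances so that $R_I=1/|I|$, and choose $V_0$ so that $\hat v=\max\{2,1/\beta\}/\lambda$. Every demand has $S_kR_{\ell(k)}=1\le\beta\lambda\hat v$. Call $\sum_{k\text{ active}}S_kR_{v\wedge\ell(k)}$ the *drop* at $v$. The drop at leaf $y$ in slot $t$ is at least the number of accepted boxes containing $(y,t)$. By Lemma 1, an algorithm with allowance $\gamma\hat v$ covers no point more than $B=\lceil\gamma\hat v\rceil$ times.

To apply (7), it suffices by Lemma 1 to show that the solution $\mathcal O_J$ of Lemma 5 has drop at most $2$. Let $\Phi_j$ be the largest possible drop of $\mathcal O_j$ in the network built from $\mathcal L_j$, so $\Phi_0=1$. There are three cases.

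- After a step along axis 2, each slot sees only one copy of $\mathcal O_{j-1}$. The drop is at most $\Phi_{j-1}$.
- After a step along axis 1 in which the late stage is used, sizes are multiplied and path resistances divided by the same factor. The drop is again at most $\Phi_{j-1}$.
- After a step along axis 1 in which the early stage is used, a leaf's own copy contributes at most $\Phi_{j-1}$. The other copies join its path at one of $|\mathcal L_{j-1}|\le2^{j-1}$ buses $I$ with $|I|\ge\Delta_js$. Each such $I$ is a union of the groups in Lemma 5, so it carries at most $2p_j|I|$ and contributes at most $2p_j$.

Hence $\Phi_j\le\Phi_{j-1}+2^{-j}$, and $\Phi_J\le2$. ∎

**Lemma 5.** *Define a disjoint solution $\mathcal O_j$ of $\mathcal G_j$ as follows. $\mathcal O_0$ takes the only box. If the late stage is played, use $\mathcal O_{j-1}$ in it. Otherwise split the early copies into consecutive groups of $\Delta_j$, and use $\mathcal O_{j-1}$ in the first $2p_j\Delta_j$ played copies of each group, or in all played copies if there are fewer. Then $\mathcal O_j$ covers an expected fraction at least $\frac232^j\pi_j$ of $X_j$.*

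*Proof.* Write $p=p_j$. The number $N$ of played copies in a group is binomial with mean $\mu=p\Delta_j$. Since $(N-2\mu)^+\le(N-\mu)^2/(4\mu)$, the expected number left unused is at most $1/4\le p\mu$. The choice of copies is independent of their contents. So step $j$ multiplies the expected covered fraction by at least $p+p(1-p)^2\ge2p(1-p)$. Finally, $\prod_j(1-p_j)\ge2/3$. ∎

The next lemma is the core of the argument. To permit induction, it lets a strategy accept any boxes at all, and charges it for exceeding an arbitrary capacity profile.

**Lemma 6.** *Consider any online strategy on $\mathcal G_j$, which may also observe all past coin tosses. Let $D(x)$ be the number of accepted boxes containing $x$. For every $\phi:X_j\to\{0,\dots,B\}$ fixed in advance,*

$$
\pi_j^{-1}\,\mathbb E\langle D\rangle\le c_j\langle\phi\rangle+\mathbb E\big\langle W_j^{\phi+1}\mathbf 1[D>\phi]\big\rangle,
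\qquad\text{where } c_j=1+3\sum_{i=1}^{j}p_i\le2 .
$$

*Proof.* By averaging we may assume that the strategy is deterministic. For $j=0$ the claim is $D\le\phi+\mathbf 1[D>\phi]$, which holds because $D\le1$.

Let $j\ge1$, and abbreviate $p=p_j$, $\Delta=\Delta_j$, $W=W_{j-1}$ and $c=c_{j-1}$. Put

$$
\Psi=\mathbb E\big\langle W^{\phi+1}\mathbf 1[D>\phi]\big\rangle .
$$

Write $D=D'+D''$ for the contributions of the early and late stages. Let $X^i$ be the $i$-th early copy and $\mathcal F_i$ the history through that copy.

*Step 1: dividing the capacity.* For $x\in X^i$ put

$$
q_a(x)=\Pr[D'(x)\ge a\mid\mathcal F_{i-1}].
$$

Let $\alpha(x)$ be the largest $a\in\{0,\dots,\phi(x)\}$ with $q_a(x)\ge p^2W^{-a}$. It exists because $q_0=1$, and it is $\mathcal F_{i-1}$-measurable. We give capacity $\alpha$ to the early stage and $\phi-\alpha$ to the late stage.

*Step 2: the early stage.* Condition on $\mathcal F_{i-1}$ and on copy $i$ being played, and apply the induction hypothesis with profile $\alpha$. Since $D'=0$ on an unplayed copy and $\pi_j=p\pi_{j-1}$, we obtain

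$$
\pi_j^{-1}\mathbb E\big[\langle D'\rangle_{X^i}\mid\mathcal F_{i-1}\big]\le c\langle\alpha\rangle_{X^i}+p^{-1}\big\langle W^{\alpha+1}q_{\alpha+1}\big\rangle_{X^i}.
$$

Where $\alpha<\phi$, maximality gives $W^{\alpha+1}q_{\alpha+1}<p^2\le p^2\phi$. Where $\alpha=\phi$, we have $q_{\alpha+1}\le\Pr[D>\phi\mid\mathcal F_{i-1}]$. Taking expectations and averaging over $i$ gives

$$
\pi_j^{-1}\mathbb E\langle D'\rangle\le c\,\mathbb E\langle\alpha\rangle+p\langle\phi\rangle+p^{-1}\Psi. \tag{8}
$$

*Step 3: the late stage.* Condition on the early stage and on the late stage being played. Choose the point at a given offset in every cell, and apply the induction hypothesis with the values of $\phi-\alpha$ at these points. Then average over the offset, noting that $D''$ is constant on each cell. With $h_b=W^{\phi-\alpha+1}\mathbf 1[b>\phi-\alpha]$, this yields

$$
\pi_j^{-1}\mathbb E\langle D''\rangle\le c\,\mathbb E\langle\phi-\alpha\rangle+p^{-1}\mathbb E\langle h_{D''}\rangle. \tag{9}
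$$

*Step 4: comparing the last term with $\Psi$.* Put $Y=\mathbf 1[D'\ge\alpha]/q_\alpha$. Then $0\le Y\le p^{-2}W^\alpha$, and $\mathbb E[Y(x)\mid\mathcal F_{i-1}]=1$ for $x\in X^i$. If $D'\ge\alpha$ and $D''>\phi-\alpha$, then $D>\phi$. Therefore

$$
\mathbb E\langle h_{D''}Y\rangle\le p^{-2}\Psi. \tag{10}
$$

Fix a cell $Q$ and an integer $b\ge0$, and let $N_b=\langle h_b(1-Y)\rangle_Q$. On $X^i$ the function $h_b$ is $\mathcal F_{i-1}$-measurable. So $N_b$ is the mean of the $\Delta$ martingale differences $\langle h_b(1-Y)\rangle_{Q\cap X^i}$.

We have $|h_b(1-Y)|\le p^{-2}W^{B+1}$ everywhere, and $Y=1$ wherever $\phi=0$. Martingale differences are orthogonal, and $\Delta=W^{2B+2}p^{-8B-8}$. Hence

$$
\mathbb E N_b^2\le\frac{p^{-4}W^{2B+2}}{\Delta}\langle\phi\rangle_Q\le\frac{p^4}{B+1}\langle\phi\rangle_Q .
$$

Note that $h_0=0$, and that $h_b=h_{B+1}$ for $b>B$. Using $|y|\le p^2+p^{-2}y^2$, we get

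$$
\langle h_{D''}(1-Y)\rangle_Q\le p^2\,\mathbf 1[D''\ge1\text{ on }Q]+p^{-2}\sum_{b=1}^{B+1}N_b^2 .
$$

At every point, $\mathbf 1[D''\ge1]\le\phi+\mathbf 1[D>\phi]$. Taking expectations and averaging over the cells gives

$$
\mathbb E\langle h_{D''}(1-Y)\rangle\le2p^2\langle\phi\rangle+p^2\Psi. \tag{11}
$$

Combining (8)–(11),

$$
\pi_j^{-1}\mathbb E\langle D\rangle\le(c+3p)\langle\phi\rangle+(p^{-1}+p^{-3}+p)\Psi\le c_j\langle\phi\rangle+p^{-4}\Psi .
$$

Since $p^{-4}W^{\phi+1}\le W_j^{\phi+1}$, the induction is complete. ∎

### E. Proof of Theorem 5

Fix an integer $q\ge2$, and put $b=q^22^q$, $A=4b$ and $\hat v=2A^q$. All ratings are infinite. Below the root place a complete $b$-ary tree of height $2q+1$, in which a bus at height $h$ has $R=A^{-h}$. Let $\mu(w)$ be the fraction of this tree's leaves that lie below $w$.

For each *type* $(i,j)\in\{1,\dots,q\}^2$, attach to every leaf an extra bus with $R=(\hat v-A^{-j}/2)/A^i>1$. A demand of type $(i,j)$ has size $A^i$ and sits at such a bus. Alone, it leaves a voltage slack of $A^{-j}/2$ there.

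*The input.* There is one phase per type, in lexicographic order, numbered $c=0,\dots,q^2-1$. After each phase the input ends with probability $1/2$. In phase $c$, of type $(i,j)$, visit the buses $w$ of height $i+j$ in turn. For each, draw a uniform leaf below $w$. At that leaf offer demands of type $(i,j)$ with utilities $2^{c+e}\mu(w)$ for $e=0,\dots,q-1$, stopping after each offer with probability $1/2$. These instances have $\log\Lambda=O(q^2)$.

*The offline solution.* Take the last offer for every $w$ in the last phase. Its expected utility is at least $(q^2/2)(q/2)$. At the bus of a chosen demand, the other chosen demands add at most

$$
\sum_{h\ge1}b^hA^iA^{-(i+j+h)}=A^{-j}/3
$$

to the drop, which is within the slack. The drop at any other bus $v$ is no larger than at a chosen demand whose common ancestor with $v$ is deepest. So the solution is feasible.

*The online algorithm.* Phase $c$ is reached with probability $2^{-c}$. We may therefore run all phases and remove the factor $2^c$ from the utilities. At most one offer for each $w$ can be accepted, and waiting for offer $e$ yields $2^e\mu(w)2^{-e}=\mu(w)$ in expectation.

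When an offer for $w$ is accepted, declare all leaves below the parent of $w$ *dead* from the next phase on. No demand can be accepted at a dead leaf. Indeed, let the old demand have type $(i,j)$ and the new one type $(i',j')$. They share a resistance of at least $A^{-i-j-1}$. If $i'>i$, the new demand adds at least $A^{-j}$ at the old bus. Otherwise $j'>j$, and the old demand adds at least $A^{-j'}$ at the new bus. Either amount exceeds the slack.

Fix a phase and a parent bus $w'$. Let $f$ be the fraction of all leaves that lie below $w'$ and are alive when the phase starts. The first acceptance below $w'$ gains at most $2^q\mu(w')/b=\mu(w')/q^2$. Given that it occurs, the remaining children gain at most $f$ in expectation, because their leaves are drawn afresh. In the same event, a fraction $f$ of all leaves dies.

Each leaf dies at most once. Summing over all parents and all $q^2$ phases bounds the expected gain by $2$. The ratio is therefore at most $8/q^3$. Choosing $q=\Theta(\sqrt{\log\Lambda})$ proves the theorem. ∎
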